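# New Bounds and Exact Values for Sizes of Constant-Weight Permutation Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P(n,d,w)$ be the largest number of permutations of $n$ points that each move exactly $w$ points and have mutual Hamming distances at least $d$. For fixed $d\ge4$ and $w\ge d/2$, we show that $P(n,d,w)$ is asymptotic to a positive rational multiple of $n^{w-k+1}$, where $k=\lfloor d/2\rfloor$. New upper bounds in closed form are given. For even $d$ the bound is
$$P(n,2k,w)\le n(n-1)\cdots(n-w+k)\cdot(k-1)!\sum_{j=k}^{w}\frac{(-1)^{j-k}}{j!},$$
and there is a companion for odd $d$ and $w\ge k+2$. When $w<2k$, both are attained for all large $n$ in a residue class. When only $2w-d\ge2$ is fixed and $w\le\sqrt n/500$, the bounds are tight up to a constant factor for even $d$, and up to a factor $O(\log^2w)$ for odd $d$.

## I. Introduction

An $(n,d)$ permutation array (PA) is a set of permutations of $n$ points, any two of which differ in at least $d$ positions. It has constant weight $w$ if each member moves exactly $w$ points. The largest sizes of such arrays are written $P(n,d)$ and $P(n,d,w)$. Thus $P(n,d,w)$ is the largest number of codewords of an $(n,d)$ PA that can lie at distance exactly $w$ from a received permutation.

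Yang, Dong and Chen [1] used $P(n,d,w)$ as a tool for bounding $P(n,d)$. They estimated it by replacing each permutation with its support, and showed that nothing is lost when $d\in\{2w,2w-1\}$. For smaller $d$, the distance also depends on how the permutations act on their supports. It is then natural to ask what the true size is, and which cycle types achieve it. This correspondence studies these two questions.

### A. Concepts and Notations

We write $(n)_r=n(n-1)\cdots(n-r+1)$ and $t^+=\max\{t,0\}$. Let $D_j$ be the number of derangements of $j$ points, with $D_0=1$, and let $\delta_j=D_j/j!$.

Throughout, $d\ge4$ and $d/2\le w\le n$. We put
$$k=\lfloor d/2\rfloor,\qquad s=2w-d,\qquad r=w-k+1,$$
$$(\epsilon,m,\kappa)=\begin{cases}(1,\;k,\;1)&\text{for }d=2k,\\ (2,\;k+2,\;k)&\text{for }d=2k+1.\end{cases}$$
Then $1\le r<w$ and $s=2r-1-\epsilon$. For any integers $2\le m\le w$, define
$$c_{m,w}=(m-1)!\sum_{j=m}^{w}\frac{(-1)^{j-m}}{j!}.$$

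The *points* of a permutation $\mathbf x$ are the points that it moves. Its *arcs* are the pairs $(i,\mathbf x(i))$ with $\mathbf x(i)\ne i$. If two permutations of weight $w$ share $v$ points and $e$ arcs, their distance is $2w-v-e$. So their distance is at least $d$ exactly when
$$v+e\le s.\tag{1}$$

Finally, $A(n,d,w)$ is the largest size of a binary code of length $n$, distance $d$ and constant weight $w$.

### B. Previous Results

**Theorem 1** [1]. We have $P(n,d,w)\le A(n,2d-2w,w)$ for $d>w$. Moreover,
$$P(n,2k,k)=\lfloor n/k\rfloor,\qquad P(n,2k+1,k+1)=A(n,2k,k+1),\qquad P(n,4,3)\le \tfrac13n(n-1),$$
each for $n$ at least the distance, and
$$P(n,d)\le \frac{n!\,P(n,d,w)}{\binom nwD_w}.\tag{2}$$

For $s=2$, optimal arrays come from decompositions of the complete digraph into directed $w$-cycles, any two of which share at most two points. These are among the superpure digraph designs of Hartmann [2], so we claim no novelty for the exact values with $s\le2$. We know of no earlier determination of $P(n,d,w)$ for large $n$ with $d\ge 4$ and $s\ge3$, even asymptotically.

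For fixed $d$ and $w$, the asymptotics of $A(n,d,w)$ are due to Rödl [3], and exact values to Keevash [4]. Kuzjurin [5] treated packings with blocks of size $o(\sqrt n)$. For constant-weight codes over a fixed alphabet, Chee et al. [6] used digraph decompositions when $d\in\{2w-2,2w-3\}$, and Liu and Shangguan [7] found the asymptotics for all odd $d$. Their distance formula is the analogue of (1). The new feature for permutations is that an arc joins two points of the support, and arcs can close up into cycles.

We shall use the following theorem of Glock, Kühn, Lo and Osthus.

**Theorem 2** [8, Theorem 1.1 and the proof of Proposition 4.1]. For every nonempty $r$-uniform hypergraph $F$ there is an integer $M$ such that, for all large $n\equiv r-1\pmod M$, the $r$-subsets of an $n$-set can be partitioned into edge sets of copies of $F$.

### C. Organization and New Results

Section II proves, for every $n\ge w$,
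$$P(n,2k,w)\le c_{k,w}\,(n)_{w-k+1}\qquad\text{for }w\ge k,$$
$$P(n,2k+1,w)\le \frac{c_{k+2,w}}{k}\,(n)_{w-k+1}\qquad\text{for }w\ge k+2.$$

Section III gives the asymptotics of $P(n,d,w)$ for all fixed $d$ and $w$ in terms of a finite linear program. It then shows that, for $w<2k$, the two bounds above are attained for all large $n$ in a residue class. The optimal arrays mix cycle types: permutations with a cycle of length $\ell\ge m$ occur with density proportional to $1/(\ell-m)!$.

Section IV lets the weight grow. For fixed even $s\ge2$, a different construction gives
$$P(n,2w-s,w)=\Theta\!\left(n^{s/2+1}/w\right)\qquad\text{uniformly for }w\le\sqrt n/500.$$
For fixed odd $s\ge3$, the order in the same range is $n^{(s+3)/2}/w^2$, up to a factor $O(\log^2w)$.

Section V compares the bounds with those of [1], and shows that the condition $w<2k$ cannot be dropped.

## II. The New Upper Bounds

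**Lemma 1.** For integers $2\le m\le w$ and $N\ge0$:

(I) $\;w\,c_{m,w}=1+\sum_{u=m}^{w-2}c_{m,u}$, and $\frac1{m+1}\le c_{m,w}\le\frac1m$.

(II) $\;c_{m,w}=\sum_{\ell=m}^{w}\dfrac{\delta_{w-\ell}}{\ell\,(\ell-m)!}$.

(III) $\;\sum_{a=0}^N\dfrac{\delta_a}{(N-a)!}=1$, and $\sum_{a=0}^N\dfrac{a\,\delta_a}{(N-a)!}=(N-1)^+$.

*Proof:* Part (I). We have $c_{m,m}=1/m$ and $c_{m,m+1}=1/(m+1)$. The inequalities follow because the series alternates with decreasing terms. For $w\ge m+2$, the definition gives
$$w(c_{m,w}-c_{m,w-1})=-(c_{m,w-1}-c_{m,w-2}),$$
that is, $wc_{m,w}=(w-1)c_{m,w-1}+c_{m,w-2}$. The identity follows by induction.

Part (II). Let $\Delta(z)=\sum_a\delta_az^a=\exp(-z)/(1-z)$. Termwise integration gives
$$\sum_{w\ge m}c_{m,w}z^w=\frac1{1-z}\int_0^zy^{m-1}\exp(y-z)\,dy=\Delta(z)\sum_{\ell\ge m}\frac{z^\ell}{\ell\,(\ell-m)!}.$$

Part (III). Compare coefficients in $\Delta(z)\exp(z)=1/(1-z)$ and in $z\Delta'(z)\exp(z)=z^2/(1-z)^2$. QED.

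Since $c_{2,w}=\delta_w$, Part (I) includes
$$\delta_0+\delta_1+\dots+\delta_{k-1}=(k+1)\delta_{k+1}.\tag{3}$$

Johnson's recursion for binary codes [9] deletes one point at a time. The next proof deletes a whole cycle.

**Theorem 3.** For $m\le w\le n$,
$$P(n,d,w)\le\frac{c_{m,w}}{\kappa}\,(n)_r.$$

*Proof:* Fix $d$ and use induction on $w$. Let $C$ be an $(n,d)$ PA of constant weight $w$, and put $j=w-m+1$. We count the $w|C|$ pairs $(\mathbf x,i)$ with $\mathbf x\in C$ and $i$ a point of $\mathbf x$, according to the length $\ell$ of the cycle through $i$.

First let $2\le\ell<j$. There are $(n)_\ell$ choices for $i$ together with its cycle. Deleting this cycle from the codewords that contain it leaves an $(n-\ell,d)$ PA of constant weight $w-\ell\ge m$. So the number of pairs with this $\ell$ is at most
$$(n)_\ell\cdot\frac{c_{m,w-\ell}}\kappa\,(n-\ell)_{r-\ell}=\frac{c_{m,w-\ell}}\kappa\,(n)_r.$$

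We claim that there are at most $(n)_r/\kappa$ pairs with $\ell\ge j$. For such a pair, the path $(i,\mathbf x(i),\dots,\mathbf x^{j-1}(i))$ has $j$ distinct points.

If $d$ is even, then $j=r$. Two codewords containing the same path would have $v+e\ge2r-1>s$. So the path determines the pair, and the claim follows.

If $d$ is odd, then $j=r-2$, and $\mathbf x$ has $k+1$ points off the path. At most one of them is mapped into the path, so at least $k$ arcs of $\mathbf x$ are disjoint from the path. Appending the two ends of such an arc gives an $r$-tuple of distinct points, which prescribes $r-2$ arcs. Two codewords giving the same tuple would have $v+e\ge2r-2>s$. Thus each pair gives at least $k$ tuples and no tuple arises twice. This proves the claim.

Adding the counts and using Lemma 1(I),
$$w|C|\le\Big(1+\sum_{u=m}^{w-2}c_{m,u}\Big)\frac{(n)_r}\kappa=w\,c_{m,w}\frac{(n)_r}{\kappa}.$$
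For $w\le m+1$ the sum is empty, which starts the induction. QED.

## III. Exact Values for Fixed Weight

In this section $d$ and $w$ are fixed. Let $W=\{0,\dots,w-1\}$, and let $\mathcal T$ be the family of its $r$-subsets. We need three definitions.

- A permutation of weight $w$ is *admissible* if $d$ is even, or if no $r-1$ of its points form an invariant set.
- Two derangements of $W$, possibly equal, *clash on* $T\in\mathcal T$ if they have at least $r-\epsilon$ common arcs inside $T$.
- A *$\Lambda$-template* is a finite list $\mathcal B$ of admissible derangements of $W$, with repetitions allowed, such that for each $T\in\mathcal T$ the entries can be coloured with $\Lambda$ colours so that any two entries clashing on $T$ have different colours. Its *value* is $(k-1)!\,|\mathcal B|/(w!\,\Lambda)$.

Two admissible permutations that share at most $r-1$ points always satisfy (1). Indeed, failure would require $d$ odd and $v=e=r-1$, and then the common points would form an invariant set.

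The first step of the next proof is a form of the block-spreading method of Wilson and Blanchard; see [10].

**Lemma 2.** If there is a template of value $\gamma$, then there is an integer $M$ such that $P(n,d,w)\ge\gamma\,(n)_r$ for all large $n\equiv r-1\pmod M$.

*Proof:* Repeating the list with fresh colours replaces $\Lambda$ by any multiple and preserves the value. So we may assume that the colours are the elements of a product $R$ of finite fields, each of size greater than $|\mathcal T|$. Let $\chi_T:\mathcal B\to R$ be the colourings. Put $G=R^{\mathcal T}$, and for $g=(g_i)_{i\in W}\in G^W$ define
$$\phi_T(g)=\sum_{i\in T}g_i(T).$$

*Step 1.* We show that for each entry $B$ there is a set $V_B\subseteq G^W$ of size $|G|^r/\Lambda$ such that

- $\phi_T(g)=\chi_T(B)$ for all $g\in V_B$ and $T\in\mathcal T$;
- distinct members of $V_B$ agree in at most $r-1$ coordinates.

By taking direct products, it suffices to treat the case where $R$ is a field. Let $K$ be the common kernel of the forms $\phi_T$. These forms involve pairwise disjoint sets of variables, and every $T'\ne T$ has a point outside $T$. Hence the projection $K\to G^T$ has the whole hyperplane $\phi_T=0$ as its image. Its kernel $K_T$ therefore has codimension $t=r|\mathcal T|-1$ in $K$.

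Fewer than $|R|$ proper subspaces cannot cover $K$. So we can choose $b_1,\dots,b_t\in K$ in turn, with $b_i\notin K_T+\langle b_1,\dots,b_{i-1}\rangle$ for every $T$. Their span has size $|G|^r/\Lambda$ and meets each $K_T$ trivially. Since the forms $\phi_T$ are independent, some translate of this span is the required $V_B$.

*Step 2.* Take a prime $p\ge\max\{w,|\mathcal B|\}$, and assign distinct elements $\alpha_B\in\mathbb F_p$ to the entries. Consider all triples $(B,g,f)$ with $g\in V_B$ and $f=\alpha_BX^r+(\text{lower terms})\in\mathbb F_p[X]$. Each triple defines a permutation of weight $w$ of $W\times G\times\mathbb F_p$:
$$(i,g_i,f(i))\longmapsto\big(B(i),\,g_{B(i)},\,f(B(i))\big),\qquad i\in W.$$
It has the cycle type of $B$, so it is admissible.

We check (1) for two distinct triples. If they have the same entry $B$, they share at most $r-1$ points. If they have different entries $B$ and $B'$, then $f-f'$ has degree exactly $r$, so they share at most $r$ points. If they share exactly $r$ points, lying over $T$, then
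$$\chi_T(B)=\phi_T(g)=\phi_T(g')=\chi_T(B').$$
So $B$ and $B'$ do not clash on $T$, and $v+e\le r+(r-\epsilon-1)=s$.

We have obtained a PA of size $|\mathcal B|N^r/\Lambda$, where $N=p|G|$.

*Step 3.* Let $F$ be the hypergraph on $W\times G\times\mathbb F_p$ whose edges are the $r$-sets with distinct first coordinates. It has $\binom wrN^r$ edges, and any $r$ points of a codeword from Step 2 form an edge. Apply Theorem 2, and place a copy of the PA on each copy of $F$.

The copies of $F$ are edge-disjoint, so codewords from different copies share at most $r-1$ points and satisfy (1). The total number of codewords is
$$\frac{|\mathcal B|N^r}{\Lambda}\cdot\frac{\binom nr}{\binom wrN^r}=\gamma\,(n)_r.$$
QED.

Call a derangement *heavy on* $T$ if it clashes with itself on $T$. A derangement that is not heavy on $T$ clashes with nothing on $T$. Let $Q_T$ be the convex hull of the indicator vectors of those sets of admissible derangements, heavy on $T$, in which no two distinct members clash on $T$. Define
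$$\gamma(d,w)=\frac{(k-1)!}{w!}\max\sum_By(B).\tag{4}$$
Here $y$ ranges over the nonnegative functions on admissible derangements whose restriction to the derangements heavy on $T$ lies in $Q_T$, for every $T$.

Every derangement is heavy on some $T$: take whole cycles and then consecutive points of one more cycle. So the feasible set is a rational polytope. It contains the indicator of a single $w$-cycle. Hence $\gamma(d,w)$ is a positive rational number.

**Theorem 4.** For fixed $d\ge4$ and $w\ge d/2$,
$$P(n,d,w)=\gamma(d,w)\,n^r+O(n^{r-1}).$$
If $d$ is even, then $P(n,d,w)\le\gamma(d,w)(n)_r$ for all $n\ge w$, with equality for all large $n$ in a residue class.

*Proof:* Take a rational optimum $y$ of (4). For each $T$, write its restriction as a rational convex combination of indicator vectors. Let $\Lambda$ be a common denominator of all these coefficients and of the values of $y$. The list with $\Lambda y(B)$ copies of each $B$ is then a $\Lambda$-template of value $\gamma(d,w)$. Lemma 2 and monotonicity in $n$ give the lower bounds.

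Conversely, let $C$ be an $(n,d)$ PA of constant weight $w$. If $d$ is odd, an invariant set of $r-1$ points and the action on it determine the codeword, by (1). So at most $(n)_{r-1}$ codewords are not admissible, and we discard them. If $d$ is even, nothing is discarded.

Consider the $w!\,|C|$ pairs $(B,\iota)$ in which $\iota$ is an injection of $W$ into the $n$ points that carries the derangement $B$ to a codeword. Let $y(B)$ be the number of pairs with first term $B$, divided by $(k-1)!\,(n)_r$.

Fix $T$. Sort the pairs into $(k-1)!\,(n)_r$ classes, according to $\iota|_T$ and the relative order of the values of $\iota$ on $W\setminus T$. Within a class, the codeword determines the pair, and all the codewords contain the points $\iota(T)$. By (1), the derangements of two different pairs in one class do not clash on $T$. In particular, a heavy derangement occurs at most once in a class.

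Averaging over the classes shows that the restriction of $y$ lies in $Q_T$. So $y$ is feasible, and (4) gives $|C|\le\gamma(d,w)(n)_r$. QED.

We now solve (4) for $w<2k$. A *frame* on $T$ is a set of arcs inside $T$, without loops, with all in-degrees and out-degrees at most one. A frame with $r-1$ arcs consists of cycles and one path. A frame with $r-2$ arcs consists of cycles and two paths. A path may be a single point.

To complete a frame to a derangement of $W$, choose $a$ of the $k-1$ points outside $T$ to form cycles among themselves, and put the others in a sequence. The number of ways is
$$\binom{k-1}aD_a\,(k-1-a)!=(k-1)!\,\delta_a.\tag{5}$$
If the frame has one path, the sequence closes it into a cycle. If it has two paths, the sequence is cut into two possibly empty pieces, which either join the paths into one cycle or close them separately. Completions that create a fixed point are omitted.

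**Lemma 3.** Let $d$ be even. If, for every $T$, each one-path frame on $T$ is contained in at most $\Lambda$ entries of a list, then the list is a $\Lambda$-template. Consequently
$$\gamma(2k,w)\ge\frac{\delta_w}{(k+1)\delta_{k+1}}.\tag{6}$$

*Proof:* Two entries with $r$ arcs inside $T$ clash only if they agree on $T$. At most $\Lambda$ entries have a given restriction to $T$, so these entries can be coloured. An entry with exactly $r-1$ arcs inside $T$ clashes only with entries containing its frame. There are at most $\Lambda-1$ others, so these entries can then be coloured greedily. The remaining entries clash with nothing.

For (6), list each derangement once. By (5) and (3), we may take $\Lambda=(k-1)!\,(k+1)\delta_{k+1}$. Now apply Lemma 2 and Theorem 4. QED.

**Theorem 5.** Suppose that $m\le w<2k$, or that $d=4$ and $w\ge2$. Then there is an integer $M=M(d,w)$ such that
$$P(n,d,w)=\frac{c_{m,w}}\kappa\,(n)_r\qquad\text{for all large }n\equiv w-k\pmod M.$$
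In particular, $\gamma(d,w)=c_{m,w}/\kappa$.

*Proof:* By Theorem 3 and Lemma 2, it is enough to find a template of value $c_{m,w}/\kappa$. For $d=4$, the template used for (6) has value $\delta_w=c_{2,w}$.

Now let $m\le w<2k$, so that $r\le k$. Call a cycle *long* if its length is at least $m$. A derangement of $W$ has at most one long cycle. Let $\mathcal B$ contain $w!/(\ell-m)!$ copies of each derangement with a long cycle of length $\ell$, and nothing else. Put $\Lambda_0=w!\,(k-1)!$ and $\Lambda=\kappa\Lambda_0$.

There are $w!\,\delta_{w-\ell}/\ell$ derangements with a long cycle of length $\ell$. By Lemma 1(II), $|\mathcal B|=(w!)^2c_{m,w}$, which gives the required value. It remains to show that $\mathcal B$ is a $\Lambda$-template.

Fix $T$ and a frame on $T$ with one or two paths. The cycles of the frame, and all cycles outside $T$, have at most $k-1$ points. So the long cycle of any completion runs through a path of the frame.

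Suppose the frame has one path, with $j$ points. By (5) and Lemma 1(III), the number of entries containing it is
$$\Lambda_0\sum_{a=0}^{j+k-1-m}\frac{\delta_a}{(j+k-1-m-a)!}=\begin{cases}\Lambda_0,&j\ge m-k+1,\\0,&\text{otherwise}.\end{cases}\tag{7}$$
All the values of $a$ in this sum are available, because $j\le r\le k$. For even $d$, Lemma 3 now completes the proof.

Let $d$ be odd, so $m=k+2$. An invariant set of an entry has at most $w-m=r-3$ points or at least $k+2>r$ points. Hence all entries are admissible, and none has $r$ arcs inside $T$. We colour the heavy entries in two rounds.

*Entries with $r-1$ arcs inside $T$.* By (7), the frame $H$ of such an entry has a path with at least three points. Closing the path gives a derangement $\pi$ of $T$. Let $z$ be the last point of the path, and put
$$\theta(H)=\begin{cases}z,&\pi\text{ even},\\ \pi(z),&\pi\text{ odd}.\end{cases}$$

We claim that $\theta(H)\ne\theta(H')$ whenever two such frames $H\ne H'$ share $r-2$ arcs. If $\pi=\pi'$, then $z\ne z'$ and the claim is clear. Otherwise $\pi'=\pi\circ(b\;c)$, where $b,c$ are the two points that are not tails of common arcs, and $z,z'\in\{b,c\}$. We may assume that $\pi$ is even and $\pi'$ is odd. Suppose $z=\pi'(z')$. Then $z\ne z'$, since $\pi'$ is a derangement. So $\{z,z'\}=\{b,c\}$ and $\pi(z)=\pi'(z')=z$, a contradiction.

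Since $r\le k$, we can give the points of $T$ disjoint sets of $\Lambda_0$ colours each. Give the $\Lambda_0$ entries with frame $H$ distinct colours from the set of $\theta(H)$. By the claim, clashing entries receive different colours.

*Entries with $r-2$ arcs inside $T$.* Such an entry clashes only with entries containing its frame. So these entries can be coloured greedily, provided that each two-path frame lies in at most $k\Lambda_0$ entries.

Let the paths have $j_1\ge j_2$ points, and put $J=j_1+j_2$. If $J=2$, no long cycle can arise, so assume $J\ge3$. When both paths lie on one cycle, the sequence in (5) can be cut in $k-a$ ways, and the cycle has length $J+k-1-a$. By Lemma 1(III), the number of these entries is
$$\Lambda_0\sum_{a=0}^{J-3}\frac{(k-a)\,\delta_a}{(J-3-a)!}=\Lambda_0\big(k-(J-4)^+\big).$$

Next suppose that the first path lies on the long cycle, and the second is closed separately by $b$ outside points. The long cycle then has length $j_1+k-1-a-b$. Summing over $a$ gives $\Lambda_0$ entries for each $b$ with $0\le b\le j_1-3$ and $j_2+b\ge2$. The same holds with the paths exchanged. So the total number of entries, divided by $\Lambda_0$, is
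$$k-(J-4)+(j_1-2)+(j_2-2)=k\qquad\text{if }j_2\ge2,$$
$$k-(j_1-3)^++(j_1-3)^+=k\qquad\text{if }j_2=1.$$
This completes the colouring. QED.

## IV. Lower Bounds for Growing Weight

Theorem 2 needs $n$ to be very large in terms of $w$. To reach weights of order $\sqrt n$, we start from a polynomial residue code [11]. Some residues are stored in the points of a cycle, and others in the choice of its arcs. Every common point and every common arc then forces one more agreement of residues, which matches (1).

We first show that enough cycles are available. The depth-first search argument is that of Ben-Eliezer, Krivelevich and Sudakov [12]. For an integer $h\ge w$, put
$$\eta=1-\exp\!\big(-w^3/(32h^2)\big).$$

**Lemma 4.** Let $\Gamma_1,\Gamma_2$ be independent random digraphs on the same $6h$ vertices. Suppose that in each of them the arcs appear independently, and each arc is absent with probability at most $\exp(-8/h)$. Then the maximum number of vertex-disjoint directed $w$-cycles in $\Gamma_1\cup\Gamma_2$ has expectation at least $\eta h/(4w)$.

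*Proof:* With probability at least $1-3^{6h}\exp(-8h)\ge1/2$, the digraph $\Gamma_1$ has an arc from every $h$-set to every disjoint $h$-set. Fix such a $\Gamma_1$ and run a depth-first search. At some moment there are equally many finished and unvisited vertices. No arc goes from a finished vertex to an unvisited one, so both sets have fewer than $h$ vertices. The stack is then a directed path with more than $4h$ vertices.

Cut from this path $\lfloor h/w\rfloor\ge h/(2w)$ pairs of subpaths $x_1\dots x_{2w}$ and $y_1\dots y_{2w}$, all disjoint. For one such pair and $1\le t<w$, let $E_t$ be the event that $\Gamma_2$ has both

- an arc $x_{i+t-1}\to y_i$ for some $i$ with $w-t<i\le w$;
- an arc $y_{j+w-t-1}\to x_j$ for some $j$ with $t<j\le w$.

In that event, $x_j\dots x_{i+t-1}\,y_i\dots y_{j+w-t-1}$ is a directed cycle of length $w$.

The events $E_t$ depend on disjoint sets of arcs, so they are independent. Since $1-\exp(-8x)\ge x/2$ on $[0,1]$,
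$$\sum_t\Pr(E_t)\ge\sum_t\frac{t(w-t)}{4h^2}\ge\frac{w^3}{32h^2}.$$
Hence each pair of subpaths yields a $w$-cycle with probability at least $\eta$. QED.

**Lemma 5.** Let $p$ be a prime, and let $a\ge b\ge1$ and $h\ge w$ be integers with $p^b\ge24bh$. Let $q$ be either $1$ or a prime at least $6h$. If $n\ge100\,q\,p^{a+b}$, then
$$P(n,d,w)\ge\frac{\eta h}{4w}\cdot\frac{(q\,p^{a+b})^r}{p^{\,b\epsilon}}.$$

*Proof:* First let $q=1$. It is standard that $\mathbb F_p[X]$ has at least $p^t/(2t)$ monic irreducible polynomials of degree $t$, and this lower bound is nondecreasing in $t$. So we can choose $12h$ distinct monic irreducibles $A_i,B_i$ $(0\le i<6h)$ with $\deg A_i=a$ and $\deg B_i=b$.

Put $L=\lceil8p^b/h\rceil$. The ground set consists of the triples $(i,u,z)$ with $0\le i<6h$, $1\le u\le2L$ and $z$ a residue modulo $A_i$. Its size is $12hLp^a\le100p^{a+b}$.

For all $i\ne j$ and all $u$, choose a residue $\psi(i,j,u)$ modulo $B_i$ uniformly and independently. Let
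$$N=(a+b)r-b\epsilon=(a-b)r+b(s+1).$$
For each polynomial $f$ of degree less than $N$, let $\Gamma_f$ be the digraph with an arc $i\to j$ whenever $f\equiv\psi(i,j,u)\pmod{B_i}$ for some $u$.

The labels $u\le L$ and $u>L$ define two digraphs satisfying Lemma 4, because $(1-p^{-b})^L\le\exp(-8/h)$. By averaging, we can fix $\psi$ and select disjoint $w$-cycles in each $\Gamma_f$, with at least $p^N\eta h/(4w)$ cycles in all.

For each arc $i\to j$ of a selected cycle, choose a label $u_j$ that witnesses it. Replace each vertex $j$ by the point $(j,u_j,f\bmod A_j)$. The resulting cyclic permutation of weight $w$ is a codeword.

Codewords from the same $f$ have disjoint supports. Suppose that codewords from $f\ne f'$ share $v$ points and $e$ arcs. Then $f-f'$ is divisible by $v$ of the $A_i$ and by $e$ of the $B_i$, so $av+be<N$.

Assume that $v+e\ge s+1$. Both codewords are $w$-cycles, so either $e<v$ or $v=w$. In both cases $v\ge r$. But then
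$$av+be=(a-b)v+b(v+e)\ge N,$$
a contradiction. So (1) holds.

Now let $q\ge6h$ be prime. Replace each codeword by $q^r$ lifts, one for each $g\in\mathbb F_q[X]$ of degree less than $r$, by appending the coordinate $g(i)$ to each of its points $(i,u,z)$. Lifts of different codewords share no more points or arcs than the codewords did. Two lifts of one codeword share at most $r-1<w$ points, so $v+e\le(2r-3)^+\le s$. QED.

**Theorem 6.** Fix $s\ge2$, and let $d=2w-s\ge4$ and $w\le\sqrt n/500$. The implied constants below depend only on $s$.

(I) If $s$ is even, then $P(n,d,w)=\Theta(n^{s/2+1}/w)$.

(II) If $s$ is odd, then $P(n,d,w)=O(n^{(s+3)/2}/w^2)$ and
$$P(n,d,w)=\Omega\!\left(\frac{n^{(s+3)/2}}{w^2\,\min\{\log^2w,\ \sqrt n/w\}}\right).$$
If also $w\le n^{1/3}/150$, then $P(n,d,w)=\Theta(n^{(s+3)/2}/w^2)$.

*Proof:* We have $r=\lceil s/2\rceil+1$, $w\ge m$ and $k=\Theta(w)$. Theorem 3 and Lemma 1(I) give $P(n,d,w)=O(n^r/w^\epsilon)$. For the lower bounds we apply Lemma 5, choosing primes by Bertrand's postulate.

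*Case 1: $w\le n^{1/3}/150$.* Take $a=b=1$, $h=w$, a prime $p\in[24w,48w]$, and a prime $q$ between $n/(200p^2)$ and $n/(100p^2)$. Then $q\ge6w$ and $\eta=\Omega(1)$. Lemma 5 gives $\Omega(n^r/w^\epsilon)$.

*Case 2: $w>n^{1/3}/150$.* Take $a=b=q=1$, $h=\lfloor\sqrt n/500\rfloor\ge w$, and a prime $p\in[\sqrt n/20,\sqrt n/10]$. Since $w^3/h^2=\Omega(1)$, we again have $\eta=\Omega(1)$. Lemma 5 gives
$$P(n,d,w)=\Omega\!\left(n^{\,r+(1-\epsilon)/2}/w\right).\tag{8}$$
This completes Part (I), and gives the bound with $\sqrt n/w$ in Part (II).

It remains to prove the bound with $\log^2w$. Take $p=2$, $q=1$ and $h=w$, and let $b$ be the least positive integer with $2^b\ge24bw$. Then $2^b=O(w\log w)$. If $100\cdot4^b\le n$, take the largest $a$ with $100\cdot2^{a+b}\le n$. Then $a\ge b$, and Lemma 5 gives $\Omega(n^r/(w\log w)^2)$. Otherwise $\sqrt n/w=O(\log w)$, and the bounds already proved are stronger. QED.

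## V. Comparison of Bounds

For fixed $d>w$, Rödl's theorem [3] gives $A(n,2d-2w,w)=\Theta(n^{s+1})$. By Theorem 4, the first bound of Theorem 1 therefore exceeds $P(n,d,w)$ by a factor of order $n^{\lfloor s/2\rfloor}$. It has the right order only in the two cases $s=0,1$ solved in [1]. The bound on $P(n,4,3)$ in Theorem 1 is the case $k=2$, $w=3$ of Theorem 3.

**Example 1.** Theorem 1 gives $P(20,6,5)\le\binom{20}5=15504$, whereas Theorem 3 gives $P(20,6,5)\le1824$. For infinitely many $n$, we have $P(n,6,5)=\frac4{15}(n)_3$. An array of $5$-cycles has at most $\frac15(n)_3$ members, by counting paths on three points. An array of cycle type $(3,2)$ has at most $\frac16(n)_3$ members, by counting transpositions together with one further point. So both cycle types are needed.

The restriction $w=O(\sqrt n)$ in Theorem 6 is necessary. By (1), two supports share at most $s$ points. For $w\ge\sqrt{2sn}$, Johnson's bound [9] then gives
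$$P(n,2w-s,w)\le \frac{n(w-s)}{w^2-sn}\le\frac{2n}w.$$

The restriction $w<2k$ in Theorem 5 cannot be dropped either.

**Proposition 1.** We have $\gamma(2k,2k+1)<c_{k,2k+1}$ for every $k\ge3$. Also $\gamma(5,4)\le\frac1{12}<\frac18=\frac12c_{4,4}$.

*Proof:* Suppose the first statement fails. By Theorem 4, some PA attains the bound of Theorem 3 with $d=2k$ and $w=2k+1$. Then every estimate in the proof of Theorem 3 is an equality. By induction on the number of cycles, each permutation of weight $u\le k+1$ occurs as a union of cycles in exactly $c_{k,w-u}(n-u)_{r-u}$ codewords.

So there are $\delta_uc_{k,w-u}(n)_r$ pairs consisting of a codeword and an invariant set of $u$ of its points. Taking complements in the support shows that the counts for $u=k$ and $u=k+1$ are equal. Hence $k\delta_k=(k+1)\delta_{k+1}$. By (3), the two sides differ by $\delta_{k-1}>0$, a contradiction.

For $d=5$ and $w=4$, only $O(n^2)$ codewords are not $4$-cycles, since no two codewords share a transposition. A $4$-cycle induces a path on each of its four triples of points. Two paths on one triple with the same cyclic orientation share an arc, so by (1) each triple lies in at most two $4$-cycles of the array. There are thus at most $\frac12\binom n3$ of them. QED.

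Finally, we return to the purpose for which $P(n,d,w)$ was used in [1]. The bound proved there for even distance is
$$P(n,2k)\le ME(n,k)=\frac{n!}{\sum_{i<k}\binom niD_i+\binom nkD_k/\lfloor n/k\rfloor}.$$
No fixed weight in (2) improves on it asymptotically.

**Corollary 1.** For fixed $w\ge k\ge2$,
$$\frac{n!\,P(n,2k,w)}{\binom nwD_w}\ge(1-o(1))\,ME(n,k),$$
and the two sides are asymptotically equal for $w=k+1$.

*Proof:* By (3), the denominator of $ME(n,k)$ is asymptotic to
$$(\delta_{k-1}+k\delta_k)\,n^{k-1}=(k+1)\delta_{k+1}\,n^{k-1}.$$
By Theorem 4, the left side is asymptotic to $n!\,\gamma(2k,w)/(\delta_wn^{k-1})$. The inequality now follows from (6). For $w=k+1$, Theorem 5 gives $\gamma(2k,k+1)=1/(k+1)$, so (6) is an equality. QED.

## References

[1] L. Yang, L. Dong and K. Chen, "New upper bounds on sizes of permutation arrays," arXiv:0801.3983, 2008.

[2] S. Hartmann, "Superpure digraph designs," *J. Combin. Des.*, vol. 10, 2002.

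[3] V. Rödl, "On a packing and covering problem," *European J. Combin.*, vol. 6, 1985.

[4] P. Keevash, "The existence of designs," arXiv:1401.3665, 2014.

[5] N. N. Kuzjurin, "On the difference between asymptotically good packings and coverings," *European J. Combin.*, vol. 16, 1995.

[6] Y. M. Chee, F. Gao, H. M. Kiah, A. C. H. Ling, H. Zhang and X. Zhang, "Decompositions of edge-colored digraphs: a new technique in the construction of constant-weight codes and related families," *SIAM J. Discrete Math.*, vol. 33, 2019.

[7] M. Liu and C. Shangguan, "Approximate generalized Steiner systems and near-optimal constant weight codes," arXiv:2401.00733, 2024.

[8] S. Glock, D. Kühn, A. Lo and D. Osthus, "Hypergraph $F$-designs for arbitrary $F$," arXiv:1706.01800. Published as part of "The existence of designs via iterative absorption: hypergraph $F$-designs for arbitrary $F$," *Mem. Amer. Math. Soc.*, vol. 284, 2023.

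[9] S. M. Johnson, "A new upper bound for error-correcting codes," *IRE Trans. Inform. Theory*, vol. 8, 1962.

[10] J. L. Blanchard, "A construction for orthogonal arrays with strength $t\ge3$," *Discrete Math.*, vol. 137, 1995.

[11] J. J. Stone, "Multiple-burst error correction with the Chinese remainder theorem," *J. Soc. Indust. Appl. Math.*, vol. 11, 1963.

[12] I. Ben-Eliezer, M. Krivelevich and B. Sudakov, "The size Ramsey number of a directed path," *J. Combin. Theory Ser. B*, vol. 102, 2012.
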